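# A Simpler Exact Algorithm for Community-Participated Patrol

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-poaching patrols often combine rangers, whose effort can be split among areas, with villagers, each of whom stays in one area. Wu et al. (2025) modeled this as a security game with $n$ targets and equally effective villagers. They showed that an optimal patrol can be computed in $O(n^4\log n)$ time, by following a water-filling process through a sequence of villager swaps. We give a shorter proof of this guarantee, using a different algorithm that follows no such process. The ranger effort needed to hold the poacher to a given utility is a piecewise linear function, and $O(n^2)$ candidates for its breakpoints can be listed in advance. At most $n+1$ binary searches in this one list yield an optimal patrol. Counting arithmetic operations, comparisons and floors at unit cost, the running time is $O(n^2\log n)$, for any numbers of rangers and villagers.

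## 1 Introduction

Conservation agencies increasingly ask local residents to patrol alongside professional rangers. The two groups are deployed differently. A ranger can be sent to a randomly chosen area, whereas a resident usually keeps one area for a whole season. Wu et al. (2025) captured this difference in a Stackelberg game and applied it to a tiger habitat in Northeast China. Their main result (their Theorem 4.2) is that an optimal defender strategy can be computed exactly in $O(n^4\log n)$ time.

The proof of that result is intricate. Their Hybrid Waterfilling algorithm lowers the attacker's utility continuously, and it exchanges a villager for ranger effort whenever this becomes profitable. The analysis uses a greedy feasibility test, two monotonicity lemmas, three further lemmas about the state maintained between swaps, and a count of the swaps. The time bound also assumes that the input values are polynomially bounded in $n$. We know of no other proof.

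To shorten the argument, we study the cost of a utility level directly, without asking how a process would reach it. At a fixed level the greedy test gives a formula for the ranger effort required. This formula depends on the integer parts of the targets' demands and on the order of their fractional parts. Both matter only while the total demand is within $n$ of the number of villagers. In that range the fractional parts lie on at most $4n+1$ lines, so we can list every point where the formula may change. Binary search and one linear interpolation then find the lowest affordable level exactly.

We keep the greedy test, which we reprove, and replace the rest of the analysis with two short lemmas. The result is an exact algorithm for every instance of the original model, using $O(n^2\log n)$ unit-cost operations with no bound on the input values. What we reprove and strengthen is the guarantee of their theorem. We make no claim about the Hybrid Waterfilling pseudocode itself.

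## 2 Related Work

Security games with one divisible resource are well understood (Tambe 2011). They can be solved by water-filling (Kiekintveld et al. 2009), and in $O(n\log n)$ time for identical, fully protective resources (Lerma, Kreinovich, and Kiekintveld 2011). Treating each possible attacker response separately goes back to Conitzer and Sandholm (2006). In contrast to the divisible case, with villagers it is not enough to minimize the attacker's utility, as an example in Section 4.3 shows.

The closest work is that of Wu et al. (2025). We take from it the model, the greedy placement of villagers, and the idea of first settling how many villagers the attacked target can receive. Their swaps occur where two fractional demands become equal, and they observe that only $O(n)$ villagers can move. Our breakpoint list is a static counterpart of these observations.

Indivisible, identical units are also the subject of apportionment, where the greedy placement appears as Hamilton's largest-remainder rule (Balinski and Young 2001). Cheng and Eppstein (2014) and Reitzig and Wild (2015) compute divisor methods in time independent of the number of seats. The latter use the continuous relaxation to confine the answer to a window with $O(n)$ candidates, and we borrow this device. Cembrano et al. (2024) study parametric apportionment through line arrangements. Kawase, Nishimura, and Sumita (2023) allocate divisible and indivisible goods together, but with a symmetric fairness objective and no adversary.

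Searching among the parameter values at which comparisons change is the idea behind parametric search (Megiddo 1979). With the integer parts fixed, our search is close to the parametric selection problem of Eppstein and Hirschberg (1997). We need neither result, because our list is short enough to write down. The only outside result we use is that the $j$ largest of $n$ numbers can be selected in $O(n)$ time (Blum et al. 1973).

## 3 Problem Formulation

We recall the *Resources Allocation of Community Participated Patrol* (RACPP) problem. A defender has $r^{\mathrm p}\ge0$ units of ranger effort and $r^{\mathrm v}\in\mathbb N=\{0,1,\dots\}$ villagers for the targets $T=\{0,\dots,n-1\}$. A profile $(\mathbf p,\mathbf v)\in\mathbb R_{\ge0}^n\times\mathbb N^n$ is *valid* if $\sum_i p_i\le r^{\mathrm p}$ and $\sum_i v_i\le r^{\mathrm v}$. With effectiveness parameters $e^{\mathrm p},e^{\mathrm v}\ge0$, target $i$ has coverage

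$$c_i=\min(e^{\mathrm p}p_i+e^{\mathrm v}v_i,\,1).\tag{1}$$

An attack on $i$ gives the defender and the attacker the utilities

$$U_i^{\mathrm d}=R_i^{\mathrm d}c_i+P_i^{\mathrm d}(1-c_i),\qquad U_i^{\mathrm a}=R_i^{\mathrm a}(1-c_i)+P_i^{\mathrm a}c_i,\tag{2}$$

where $R_i^{\mathrm d}\ge0\ge P_i^{\mathrm d}$ and $R_i^{\mathrm a}\ge0\ge P_i^{\mathrm a}$. A *best response* is a target that maximizes $U_i^{\mathrm a}$. The attacker picks the best response that is best for the defender, and the defender's resulting utility is the *value* of the profile.

**Definition 3.1.** An **instance** of RACPP consists of $n,r^{\mathrm p},r^{\mathrm v},e^{\mathrm p},e^{\mathrm v}$ and the four payoff vectors. It is **nondegenerate** if $e^{\mathrm p},e^{\mathrm v}>0$ and $R_i^{\mathrm a}>P_i^{\mathrm a}$ for all $i$. A valid profile of maximum value is **optimal**.

As in the analysis of Wu et al., arithmetic operations, comparisons and floors take unit time. We write $z^+=\max(z,0)$.

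## 4 An Algorithm for RACPP

This section treats nondegenerate instances, and Section 5 treats the rest. Section 4.1 computes the cost of one utility level. Section 4.2 lists the breakpoints of that cost, and Section 4.3 searches the list to solve the game.

### 4.1 The Cost of a Utility Level

We measure all effort in villagers. Put

$$k=r^{\mathrm v},\qquad B=e^{\mathrm p}r^{\mathrm p}/e^{\mathrm v},\qquad q_i=e^{\mathrm p}p_i/e^{\mathrm v}.$$

A profile is then valid when $\sum_i v_i\le k$ and $\sum_i q_i\le B$. The attacker's best utility always lies between $u_{\min}=\max_iP_i^{\mathrm a}$ and $u_{\max}=\max_iR_i^{\mathrm a}$. We call any $u\in[u_{\min},u_{\max}]$ a *level*. The *demand* of target $i$ at level $u$ is

$$x_i(u)=w_i\,(R_i^{\mathrm a}-u)^+,\qquad\text{where } w_i=\frac1{e^{\mathrm v}(R_i^{\mathrm a}-P_i^{\mathrm a})}.$$

Since $u\ge P_i^{\mathrm a}$, we have $e^{\mathrm v}x_i(u)\le1$. Hence (1) and (2) give

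$$U_i^{\mathrm a}\le u\iff v_i+q_i\ge x_i(u).\tag{3}$$

**Definition 4.1.** The **ranger cost** of level $u$ is

$$F(u)=\min\Big\{\sum_i\big(x_i(u)-v_i\big)^+\;:\;\mathbf v\in\mathbb N^n,\ \sum_iv_i\le k\Big\}.$$

For a target $t$, the cost $F_t(u)$ is the same minimum with the added constraint $v_t\le x_t(u)$. A **profile attaining** either cost consists of a minimizer $\mathbf v$ and the efforts $q_i=(x_i(u)-v_i)^+$.

By (3), a valid profile can hold the attacker to utility at most $u$ exactly when $F(u)\le B$. The added constraint in $F_t$ keeps $t$ from being overprotected, so that the attacker can be steered there.

Write

$$X(u)=\sum_ix_i(u),\qquad s(u)=\sum_i\lfloor x_i(u)\rfloor,\qquad f_i(u)=x_i(u)-\lfloor x_i(u)\rfloor.$$

The first lemma is the greedy rule of Wu et al. in this notation.

**Lemma 4.1.** *Place $\min(k,s(u))$ villagers subject to $v_i\le\lfloor x_i(u)\rfloor$ for all $i$. Then give one more villager to each target, in decreasing order of $f_i(u)$, until villagers or targets run out. If $S$ is the set served in the second step, this allocation is a minimizer and*

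$$F(u)=X(u)-\min(k,s(u))-\sum_{i\in S}f_i(u).\tag{4}$$

*The same holds for $F_t(u)$ if the second step skips $t$. Each cost, with a profile attaining it, can be computed in $O(n)$ time.*

Appendix A.1 contains the proof.

### 4.2 Listing the Breakpoints

We will repeatedly solve the following problem. A function $g$ is continuous and nonincreasing on $[a,b]$, with $g(b)\le c$. It is affine between consecutive points of a sorted list $a=z_0<\dots<z_N=b$. We want the least $u\in[a,b]$ with $g(u)\le c$.

Binary search finds the first $j$ with $g(z_j)\le c$. If $j=0$, the answer is $a$. Otherwise it is the solution of the linear equation $g(u)=c$ on $[z_{j-1},z_j]$. We call this procedure a *search*. It is exact and evaluates $g$ only $O(\log(N+2))$ times.

To search $F$ we need a short list, although the demands may pass through arbitrarily many integers. Most of these events are irrelevant. When $X(u)>k+n$, no villager is left for the second step of Lemma 4.1. When $X(u)\le(k-n)^+$, there are enough villagers to round every demand up. We therefore look only at the window in between.

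**Definition 4.2.** Let $\alpha$ be the least level with $X(\alpha)\le k+n$, and let $\beta\ge\alpha$ be the least level with $X(\beta)\le(k-n)^+$. Both exist because $X$ is continuous and $X(u_{\max})=0$. Let $\mathcal L$ consist of the zero function and the lines

$$u\mapsto w_i(R_i^{\mathrm a}-u)-j\qquad\big(i\in T,\ j\in\mathbb N,\ \lfloor x_i(\beta)\rfloor\le j\le\lfloor x_i(\alpha)\rfloor\big).$$

The **breakpoint list** $Z$ consists of $u_{\min}$, $\alpha$, $\beta$, all $R_i^{\mathrm a}$, and all levels at which two distinct lines of $\mathcal L$ meet.

**Lemma 4.2.** *The list $Z$ has $O(n^2)$ elements and can be built and sorted in $O(n^2\log n)$ time. Let $g=F$ on $[u_{\min},u_{\max}]$, or let $g=F_t$ on a closed interval of levels where $\lfloor x_t\rfloor$ is constant. Then $g$ is continuous and nonincreasing, and it is affine on every subinterval whose interior avoids $Z$.*

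The proof is in Appendix A.2. The same list serves $F$ and all the $F_t$, so it is built only once.

### 4.3 A Polynomial Exact Algorithm: Breakpoint Search

Algorithm 1 first minimizes the attacker's utility. It then tries to steer the attacker to each target in turn.

> **Algorithm 1: Breakpoint Search**
>
> **Input:** A nondegenerate instance
>
> **Output:** An optimal profile
>
> 1. Build and sort $Z$.
> 2. Search for the least level $\lambda$ with $F(\lambda)\le B$. Let $\sigma$ be a profile attaining $F(\lambda)$.
> 3. **For** each target $t$ with $R_t^{\mathrm a}\ge\lambda$:
> 4. &emsp;Let $b_t=R_t^{\mathrm a}-\lfloor x_t(\lambda)\rfloor/w_t$.
> 5. &emsp;Search for the least $\lambda_t\in[\lambda,b_t]$ with $F_t(\lambda_t)\le B$. Let $\sigma_t$ be a profile attaining $F_t(\lambda_t)$.
> 6. **Return** a profile of largest value among $\sigma$ and the $\sigma_t$.

A search on an interval uses its two endpoints and the part of $Z$ between them. Line 2 is well defined by Lemma 4.2, since $F(u_{\max})=0$.

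Line 4 picks the level $b_t\in[\lambda,R_t^{\mathrm a}]$ at which $x_t$ has fallen to the integer $\lfloor x_t(\lambda)\rfloor$. Thus $\lfloor x_t\rfloor$ is constant on $[\lambda,b_t]$, and Lemma 4.2 applies to $F_t$ there. Since $x_t(b_t)$ is an integer, villagers on $t$ beyond that number save nothing at level $b_t$. Therefore

$$F_t(b_t)=F(b_t)\le F(\lambda)\le B,$$

and Line 5 is well defined too. Every candidate is valid, because its ranger cost is at most $B$.

The loop cannot be omitted. Take $e^{\mathrm p}=e^{\mathrm v}=r^{\mathrm v}=1$ and $r^{\mathrm p}=1/2$, with payoffs

$$\mathbf R^{\mathrm a}=(2,1),\quad\mathbf P^{\mathrm a}=(0,0),\quad\mathbf R^{\mathrm d}=(1,1),\quad\mathbf P^{\mathrm d}=(0,-1).$$

Here $\lambda=1/2$. The profile $\sigma$ puts the villager on target 0 and the rangers on target 1, and has value $0$. Exchanging the two raises the attacker's utility to $\lambda_0=1$, but has value $1/2$.

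The next lemma shows that no other candidates are needed.

**Lemma 4.3.** *Let a valid profile lead to an attack on $t$. Then $\sigma_t$ is defined, and $\sigma$ or $\sigma_t$ has at least the value of that profile.*

We prove it in Appendix A.3. The main result follows.

**Theorem 4.1.** *On a nondegenerate instance, Algorithm 1 returns an optimal profile in $O(n^2\log n)$ time.*

*Proof.* The candidates are valid, and by Lemma 4.3 the best of them is optimal. Line 1 takes $O(n^2\log n)$ time by Lemma 4.2. There are at most $n+1$ further searches. Each makes $O(\log n)$ evaluations, which cost $O(n)$ apiece by Lemma 4.1. Finally, the value of each candidate is computed from (1) and (2) in $O(n)$ time. ∎

## 5 Extension to Degenerate Instances

The model allows two boundary cases that Section 4 excludes. Neither affects the time bound.

**Ineffective Resources.** If $e^{\mathrm p}=0$ or $e^{\mathrm v}=0$, set the supply of that resource to $0$ and its effectiveness to $1$. The achievable coverage vectors do not change.

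**Flat Targets.** Call target $i$ *flat* if $R_i^{\mathrm a}=P_i^{\mathrm a}=0$. For such a target put $w_i=0$, and skip it in Line 3. A flat target can be attacked only when the attacker's best utility is $0$. In that case the defender should meet the other demands at level $0$ as cheaply as possible and put everything left over on the flat target. This adds one candidate for each flat target.

**Theorem 5.1.** *An optimal profile of any RACPP instance can be computed in $O(n^2\log n)$ time.*

Appendix A.4 gives the details. The theorem concerns the model of Section 3. We do not treat the variants of Wu et al. in which effectiveness depends on the target or on the villager.

## A Proofs for Sections 4 and 5

### A.1 Proof of Lemma 4.1

With no villagers the cost is $X(u)$. The first $\lfloor x_i(u)\rfloor$ villagers on target $i$ each save $1$, the next saves $f_i(u)<1$, and later ones save nothing. No allocation saves more than the sum of the $k$ largest of all these savings, and the stated rule collects exactly that sum. The constraint $v_t\le x_t(u)$ removes only the saving $f_t(u)$ and the zeros after it, so the same argument applies to $F_t$.

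The first step takes one pass over the targets. The set $S$ is found by linear-time selection. ∎

### A.2 Proof of Lemma 4.2

**Size.** If $\alpha<\beta$, then $X(\beta)=(k-n)^+$ by continuity. So in every case $X(\alpha)-X(\beta)\le2n$, and

$$|\mathcal L|\le1+\sum_i\big(x_i(\alpha)-x_i(\beta)+2\big)\le4n+1.$$

Hence $|Z|=O(n^2)$. The function $X$ is nonincreasing, and it is affine between consecutive points of $\{u_{\min}\}\cup\{R_i^{\mathrm a}:i\in T\}$. Two searches on that list find $\alpha$ and $\beta$. Computing and sorting the intersections then takes $O(n^2\log n)$ time.

**Shape.** On the stated domain, $g$ is a minimum over a fixed finite set of vectors $\mathbf v$, and each of them contributes a continuous nonincreasing function. So $g$ is continuous and nonincreasing. By continuity, it remains to show that $g$ is affine on each open subinterval $J$ that avoids $Z$. Every $x_i$ is affine on $J$, and there are three cases.

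1. *$J$ lies below $\alpha$.* Then $s>X-n>k$, so $g=X-k$ by (4).

2. *$J$ lies above $\beta$.* Then $X\le(k-n)^+$, so $\sum_i\lceil x_i\rceil\le k$. Thus $F=0$ and $F_t=x_t-\lfloor x_t\rfloor$. The latter is affine when $\lfloor x_t\rfloor$ is constant.

3. *$J$ lies between $\alpha$ and $\beta$.* On $J$, each $x_i$ is either identically zero or equal to the decreasing line $w_i(R_i^{\mathrm a}-u)$. In the second case $x_i$ takes no integer value on $J$, since there a line of $\mathcal L$ would meet the zero function. So every $\lfloor x_i\rfloor$ is constant on $J$, and every $f_i$ coincides on $J$ with a member of $\mathcal L$. Distinct members do not meet in $J$, so one ordering sorts the $f_i$ throughout $J$. Therefore $s$ and $S$ are fixed in (4), and $g$ is affine. ∎

### A.3 Proof of Lemma 4.3

Let $u=U_t^{\mathrm a}$ be the attacker's utility under the given profile, and let $c_t$ be its coverage of $t$. By (3), $q_i\ge(x_i(u)-v_i)^+$ for all $i$, so $F(u)\le B$. Hence $\lambda\le u\le R_t^{\mathrm a}$, and $\sigma_t$ is defined.

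The utility $U_t^{\mathrm d}$ is nondecreasing in coverage, and ties favor the defender. So it suffices to find a candidate under which $t$ is a best response and has coverage at least $c_t$.

**Case $c_t=1$.** Here $u=P_t^{\mathrm a}\le u_{\min}\le\lambda$, so $\lambda=P_t^{\mathrm a}$. Under $\sigma$, no target gives the attacker more than $P_t^{\mathrm a}$. Thus $t$ is fully covered and is a best response.

**Case $c_t<1$.** Here (1) and (2) give $v_t+q_t=x_t(u)$. In particular $v_t\le x_t(u)$, so $F_t(u)\le B$. It follows that $\lambda_t\le u$: by minimality if $u\le b_t$, and because $\lambda_t\le b_t$ otherwise.

The profile $\sigma_t$ puts exactly $x_t(\lambda_t)$ on target $t$. As $\lambda_t\le R_t^{\mathrm a}$, the attacker gets exactly $\lambda_t$ there, and by (3) at most $\lambda_t$ elsewhere. So $t$ is a best response, and its coverage is $e^{\mathrm v}x_t(\lambda_t)\ge e^{\mathrm v}x_t(u)=c_t$. ∎

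### A.4 Proof of Theorem 5.1

After the first reduction in Section 5, we have $e^{\mathrm p},e^{\mathrm v}>0$. By Theorem 4.1 we may assume that some target is flat, so $u_{\min}=0$. Flat targets have demand $0$ at every level. Equation (3) and the proofs of Lemmas 4.1 and 4.2 remain valid, as does the proof of Lemma 4.3 when $t$ is not flat. It remains to match the profiles that lead to an attack on a flat target $t$. These exist only if $\lambda=0$, which we now assume.

Let $G(j)$ be the cost $F(0)$ computed with $j$ villagers in place of $k$. Let $j^*\le k$ be the least $j$ with $G(j)\le B$. Take a profile attaining $G(j^*)$ and add all unused resources to $t$. Under this candidate $t$ is a best response, and it receives total effort at least $k+B-j^*-G(j^*)$.

Now take any valid profile that leads to an attack on $t$, and suppose it has $j$ villagers on the other targets. By (3) it spends at least $G(j)$ ranger effort on them. So $j\ge j^*$, and $t$ receives at most $k+B-j-G(j)$. One more villager lowers $G$ by at most $1$, so $j+G(j)\ge j^*+G(j^*)$. The candidate therefore covers $t$ at least as well, and its value is at least as large.

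To find $j^*$, put $s=s(0)$. By Lemma 4.1, $G(j)=X(0)-j$ for $j\le s$, and $G(s+n)=0$. If $G(s)\le B$, then $j^*=\lceil(X(0)-B)^+\rceil$. Otherwise we try $j=s+1,\dots,s+n$. Finding $j^*$, and building and evaluating the extra candidates, takes $O(n^2)$ time in total. ∎
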